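\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Rl}{R^{\mathrm{look}}_{T,\sigma}}
\newcommand{\Rc}{R^{\mathrm{caus}}_{T,\sigma}}
\newcommand{\dl}{d_{\mathrm{lev}}}
\newcommand{\da}{d_{\mathrm{any}}}

\title{Characterizing Smoothed Online Classification\\ with Arbitrarily Many Labels}
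\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In smoothed online classification, each instance is drawn from a distribution with density at most $1/\sigma$ with respect to a known base measure $\mu$, and the labels are adversarial. Raman, Subedi and Tewari showed that, with infinitely many labels, a PAC learnable class can fail to be learnable in this model. They left open the problem of finding a necessary and sufficient condition. We give one for every class, label set and base measure. Call a set $A$ a \emph{witness} if every positive-measure set of sequences from $A$ contains all the branches of some Littlestone tree. If $w$ is the supremum of the measures of witnesses, then the minimax regret per round is asymptotically between $\frac12\min\{1,w/\sigma\}$ and $\min\{1,w/\sigma\}$.

Their model lets labels depend on future instances. For adversaries that cannot look ahead, we prove the same bounds with $w$ replaced by the reciprocal radius of convergence of a shattering series. We also show that learnability against these adversaries, uniformly over $\mu$, is characterized by a combinatorial dimension lying strictly between those for PAC and transductive online learning. Our learners replace covering arguments by variants of the weighted shattering potential of Blanchard, Edelman, Goel, Narayanan and Yu.
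\end{abstract}

\section{Introduction}

In online classification, a learner is shown instances one at a time, guesses a label for each, and is then told the correct one. Its regret is the number of mistakes it makes in excess of the best hypothesis in a class $\F$. On arbitrary instance sequences, sublinear regret requires finite Littlestone dimension \cite{Lit,BPS,HMRST}, which excludes most geometric classes. Learning from i.i.d.\ examples needs much less: finite VC dimension for two labels, and finite DS dimension in general \cite{BCDMY}.

Smoothed analysis \cite{RST11,HRS,BDGR} interpolates between these settings. The adversary must draw each instance from a distribution whose density with respect to a known measure $\mu$ is at most $1/\sigma$. For binary labels, finite VC dimension then suffices, and the regret depends only logarithmically on $1/\sigma$.

Raman, Subedi and Tewari \cite{RST} found that this picture breaks down when the label set is infinite. They built a PAC learnable class that has linear regret even for $\sigma=1$. They also gave a sufficient condition in terms of empirical covering numbers, observed that it is not necessary, and left the following question open:
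\begin{center}
\emph{Which pairs $(\F,\mu)$ are learnable in smoothed online classification?}
\end{center}

\subsection{Main Contributions}

The model of \cite{RST} lets the adversary choose the labels after seeing the whole instance sequence. We call this a \emph{lookahead} adversary. The adaptive adversary of \cite{HRS,BDGR}, which acts on the past alone, we call \emph{causal}. The two models turn out to have different learnable classes, and we characterize both. Write $\Rl$ and $\Rc$ for their minimax regrets over $T$ rounds.

\begin{itemize}[leftmargin=1.8em]
\item For lookahead adversaries, the \emph{witness mass} $w=w(\F,\mu)$ satisfies
\[
 \frac T2\min\Big\{1,\frac w\sigma\Big\}\le \Rl\le T\min\Big\{1,\frac w\sigma\Big\}+o(T)
\]
(Theorem~\ref{thm:look}). Thus $(\F,\mu)$ is learnable if and only if $w=0$, which answers the question of \cite{RST}. In particular, learnability does not depend on $\sigma$.

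\item For causal adversaries, the same bounds hold with $w$ replaced by $r$, where $1/r$ is the radius of convergence of a power series of shattering probabilities (Theorem~\ref{thm:causal}). Always $r\le w$, and there is a countable class with $r=0$ and $w=1$.

\item The causal regret is sublinear uniformly over $\mu$ if and only if the \emph{any-order dimension} $\da(\F)$ is finite (Theorem~\ref{thm:uniform}). Its dependence on $1/\sigma$ is at most logarithmic if and only if the level-constrained Littlestone dimension $\dl(\F)$ of \cite{HRSS} is finite. In that case $O(1+\dl\log(2T/\sigma))$ expected mistakes suffice on realizable sequences, whatever the number of labels.
\end{itemize}

\subsection{Technical Overview: Potentials in Place of Covers}

\paragraph{Abstention as a substitute for approximation.}
The usual approach to smoothed learning replaces $\F$ by a finite cover. With infinitely many labels, even the class of constant functions has no such cover. We start instead from the work of Blanchard et al.\ \cite{BEGNY} on binary prediction under adversarial injections. Their potential is $\sum_k\beta^k\rho_k(V)$, where $\rho_k(V)$ is the probability that the version space $V$ shatters $k$ draws from $\mu$. Their learner abstains when two labels would both keep the potential large. It makes boundedly many mistakes on every realizable sequence, and its abstention set always has small measure. We show that any rule with these two properties gives a smoothed learner, for any label set.

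\paragraph{An infinite series for causal adversaries.}
The analysis of this potential compares only two labels at a time, and it does not need the sum to be finite in length. With a suitable recursive definition of the coefficients, it gives a learner for every $\beta$ inside the radius of convergence. Outside that radius, the largest term of a long truncation gives a strategy for the adversary.

\paragraph{A potential that ignores labels.}
A lookahead adversary can encode the future in a single label, and so steer any abstention set that depends on the version space. We therefore base the potential on a list of sets of tuples that are certified not to be shattered. The list depends only on the instances at which mistakes occurred, and each mistake lowers the potential additively. If no point of a set $H$ offers progress, then passing from one level to the next shows that few tuples from $H$ are certified. A compactness argument rules this out for $H$ of measure noticeably above $w$. A similar recursion handles the any-order dimension.

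\subsection{Related Work}

\paragraph{Smoothed online learning.}
The closest work is \cite{RST}; we know of no later characterization for infinite label sets. For binary labels, Blanchard and Kpotufe \cite{BK} characterize learnability under general distributional constraints, Blanchard \cite{Bla} treats an unknown base measure, and Voitovych et al.\ \cite{VSGR} treat processes that the learner can simulate. The case $\sigma=1$ is the known-distribution version of the hybrid model \cite{LM}. Wu and Szpankowski \cite{WS} recently obtained tight sequential covers for binary VC classes in that model.

\paragraph{Shattering potentials.}
Prediction by shattering probabilities goes back to Hanneke \cite{Han}. Goel et al.\ \cite{GHMS} used it for learning with abstention, and the geometric weighting is due to \cite{BEGNY}. Hanneke et al.\ \cite{HRSS} proved that $\dl$ characterizes transductive online learning, where all instances are announced in advance. Their learner counts shattered subsequences. Theorem~\ref{thm:uniform}(a) combines their notion of shattering with the potential of \cite{BEGNY}. Our experts, indexed by sets of update rounds, follow \cite{BPS,HMRST}.

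\paragraph{Glivenko--Cantelli classes.}
Talagrand \cite{Tal} characterized the failure of the uniform law of large numbers by a set of positive measure on which almost every tuple is shattered. Our witnesses, and our use of weak compactness, are modeled on his theory. For our problem, tuples must be replaced by trees; see Proposition~\ref{prop:examples}(a).

\section{Setup}

Let $(\X,\mu)$ be a probability space, let $\Y$ be a set of at least two labels, and let $\F\subseteq\Y^{\X}$ be nonempty. For $\sigma\in(0,1]$, a distribution $\nu$ is \emph{$\sigma$-smooth} if $\nu\le\mu/\sigma$.

\begin{definition}[Mistake tree \cite{Lit,DSBS}]
A \emph{mistake tree}, or Littlestone tree, of depth $k$ for $V\subseteq\F$ is a complete binary tree of depth $k$ with an instance at each internal node and distinct labels on the two edges leaving it. Each root-to-leaf path must be consistent with some $f\in V$. The $k$ instances along such a path form a \emph{branch}, which is an element of $\X^k$. A tree of depth $0$ exists exactly when $V\ne\varnothing$, and its branch is the empty tuple.
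\end{definition}

\paragraph{Learning protocol.}
The learner knows $\F,\mu,\sigma$ and $T$. In round $t\in[T]$:
\begin{enumerate}
\item An instance $x_t$ is drawn from a $\sigma$-smooth distribution $\nu_t$.
\item The learner predicts each label $y$ with a probability $p_t(y)$ that depends on $x_t$ and the earlier examples.
\item The label $y_t$ is revealed.
\end{enumerate}
Its regret is $\Reg:=\max_{f\in\F}\sum_t\one\{f(x_t)=y_t\}-\sum_t p_t(y_t)$.

\paragraph{Lookahead vs.\ causal adversaries.}
Following \cite{RST}, define
\[
 \Rl:=\inf_{\text{learner}}\ \sup_{\nu_1,\dots,\nu_T}\ \E_{x\sim\nu_1\otimes\dots\otimes\nu_T}\Big[\sup_{y\in\Y^T}\Reg\Big],
\]
where the $\nu_t$ are $\sigma$-smooth. A causal adversary chooses $\nu_t$ from the history before round $t$, and chooses $y_t$, possibly at random, from that history and $x_t$. Let $\Rc$ be the minimax value of $\E[\Reg]$ against such adversaries.

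\paragraph{Measurability.}
The expectation in $\Rl$ is an outer expectation, and Theorem~\ref{thm:look} needs no measurability assumption on $\F$. For causal adversaries we assume that singletons, strategies, and the functions that we integrate are measurable. For the constructions in Sections~\ref{sec:causal} and~\ref{sec:uniform}, this holds whenever $\Y$ and $\F$ are countable and singletons and hypotheses are measurable.

\paragraph{Notations.}
Put $V^{x\to y}:=\{f\in V:f(x)=y\}$. For a finite list $S$ of labeled examples, $V_S$ is the set of $f\in\F$ consistent with $S$, and $S$ is \emph{realizable} if $V_S\neq\varnothing$. For $W\subseteq\X^{k+1}$, write $W_x:=\{z\in\X^k:(x,z)\in W\}$. The space $\X^0$ is a single point of measure one. If $\mu(A)>0$, let $\mu_A:=\mu(\cdot\mid A)$ and
\[
 \nu_A:=q\mu_A+(1-q)\mu_{\X\setminus A},\qquad q:=\min\{1,\mu(A)/\sigma\},
\]
omitting the second term when $q=1$. The density of $\nu_A$ is at most $1/\sigma$ on $A$ and at most $1$ elsewhere, so $\nu_A$ is $\sigma$-smooth. We fix an arbitrary default label, and $\bot$ denotes abstention.

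\section{Two Reductions}

All our upper bounds pass through the following object. Abstention is only an internal device, and the final learner always predicts.

\begin{definition}[Abstaining rule]
A \emph{rule} assigns to every finite labeled list $S$ a function $g_S:\X\to\Y\cup\{\bot\}$. A \emph{mistake list} is a realizable list $(x_i,y_i)_{i\le m}$ such that $g_{S_{i-1}}(x_i)\notin\{y_i,\bot\}$ for every $i$, where $S_{i-1}$ consists of its first $i-1$ entries. The rule is an \emph{$(M,\varepsilon)$-rule} if every mistake list has length at most $M$, and $\mu\{g_S=\bot\}\le\varepsilon$ for every $S$. It is \emph{label-blind} if $\one\{g_S(x)=\bot\}$ is a measurable function of $x$ and the instances in $S$ alone.
\end{definition}

\begin{proposition}[From rules to regret]\label{prop:reduction}
If an $(M,\varepsilon)$-rule exists, then
\[
 \Rc\le \frac{\varepsilon T}{\sigma}+M+\sqrt{2TM\log(T+1)}.
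\]
If the rule is label-blind, the same bound holds for $\Rl$.
\end{proposition}

For lower bounds, the adversary needs harmless labels for the rounds it cannot use. A truthful label might reveal the whole hypothesis, so it uses random ones.

\begin{lemma}[Coin rounds and filler rounds]\label{lem:coins}
For every $\zeta>0$ there is a finitely supported distribution $\pi$ on $\Y$ with the following property. Suppose that in each round, once the instance is determined, the adversary either picks between two distinct labels with a fresh fair coin (a coin round) or draws a fresh label from $\pi$ (a filler round). Suppose also that the filler labels influence nothing else that the adversary does, and that the examples in the coin rounds are always realizable. Then every learner has
\[
 \E[\Reg]\ge\tfrac12\,\E[\text{number of coin rounds}]-\zeta T.
\]
\end{lemma}

Both statements are proved in Appendix~\ref{app:reductions}.

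\section{Causal Adversaries with a Fixed Base Measure}\label{sec:causal}

We start with the setting closest to \cite{BEGNY}. Consider a game in which chance draws $x\sim\mu$, the adversary offers two labels, and the learner picks one. The coefficients below give the probability that the adversary can keep the history consistent with $V$ for $k$ rounds.

\begin{definition}[Shattering series]
Let $\tau_0(V):=\one\{V\neq\varnothing\}$ and
\[
 e_k(V,x):=\sup_{y\ne y'}\min\{\tau_k(V^{x\to y}),\tau_k(V^{x\to y'})\},
 \qquad \tau_{k+1}(V):=\E_{x\sim\mu}[e_k(V,x)].
\]
The \emph{shattering rate} is $r:=\limsup_k\tau_k(\F)^{1/k}\in[0,1]$. It is the reciprocal of the radius of convergence of $\sum_k\beta^k\tau_k(\F)$.
\end{definition}

\begin{theorem}[Causal adversaries]\label{thm:causal}
For every $\sigma\in(0,1]$,
\[
 \Rc\ge\frac T2\min\Big\{1,\frac r\sigma\Big\}\quad\text{for all }T,
 \qquad\text{and}\qquad
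 \limsup_{T\to\infty}\frac{\Rc}{T}\le\min\Big\{1,\frac r\sigma\Big\}.
\]
\end{theorem}

\subsection{A convergent series gives a rule}

We state the upper bound in a form that we can reuse. A \emph{profile} is a sequence of functions $a_k(V)\in[0,1]$, increasing in $V$, with $a_k(\varnothing)=0$ and $a_0(V)=1$ for $V\ne\varnothing$, for which there are functions $b_k(V,x)\geq0$ satisfying
\begin{equation}\label{eq:profile}
 a_k(V^{x\to y})+a_k(V^{x\to y'})\le a_k(V)+b_k(V,x)\quad(y\ne y'),
 \qquad \E_{x\sim\mu}[b_k(V,x)]= a_{k+1}(V).
\end{equation}
By induction, $\tau_k$ is increasing and vanishes on $\varnothing$. It is a profile with $b_k=e_k$, because the larger term on the left of \eqref{eq:profile} is at most $\tau_k(V)$ and the smaller is at most $e_k(V,x)$. The next proof is the argument of \cite[Section 3]{BEGNY}, applied to an arbitrary profile.

\begin{lemma}[Contraction]\label{lem:contraction}
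Let $(a_k)$ be a profile, let $\beta>0$, and put $\Theta(V):=\sum_{k\ge0}\beta^ka_k(V)$. If $\Theta(\F)<\infty$, then for every $\gamma\in(1/2,1)$ there is an $(M,\varepsilon)$-rule with
\[
 M=\frac{\log\Theta(\F)}{\log(1/\gamma)},\qquad \varepsilon=\frac1{(2\gamma-1)\beta}.
\]
\end{lemma}

\begin{proof}
Let $V=V_S$, and call $y$ \emph{heavy at $x$} if $\Theta(V^{x\to y})>\gamma\Theta(V)$. The rule abstains if at least two labels are heavy. Otherwise it outputs the heavy label, or the default if there is none.

On a mistake the true label is not heavy. Since $\Theta\ge1$ on nonempty classes, a mistake list of length $m$ satisfies $1\le\gamma^m\Theta(\F)$.

If $V=\varnothing$, the rule never abstains. Otherwise, by \eqref{eq:profile}, an abstention at $x$ implies $\sum_k\beta^kb_k(V,x)>(2\gamma-1)\Theta(V)$. The left side has mean $\sum_k\beta^ka_{k+1}(V)\le\Theta(V)/\beta$ under $\mu$, so Markov's inequality gives the stated $\varepsilon$.
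\end{proof}

\subsection{A divergent series gives an adversary}

\begin{lemma}[Large splitting sets]\label{lem:adversary}
Let $0<s<r$ and $n\in\mathbb N$. There is a strategy that, starting from $V=\F$, does the following $n$ times. It names a set $U$ with $\mu(U)\ge s$ and two distinct labels for each $x\in U$. An opponent picks $x\in U$ and one of its two labels $y$, and $V$ becomes $V^{x\to y}$. The class $V$ stays nonempty throughout.
\end{lemma}

\begin{proof}
Choose $\beta\in(1/r,1/s)$ and put $\eta:=1-s\beta\in(0,1)$. Since $\beta r>1$, the terms $\beta^k\tau_k(\F)$ are unbounded. Hence there is a $K$ for which
\[
 \Psi(V):=\max_{0\le k\le K}\beta^k\tau_k(V)
\]
satisfies $\Psi(\F)>(\beta/\eta)^n$.

Suppose $\Psi(V)>1$, and let $k$ be the least maximizer. Then $k\ge1$, and $e_{k-1}(V,x)\le\tau_{k-1}(V)\le\beta\tau_k(V)$ for every $x$. Let $U:=\{x:e_{k-1}(V,x)>\eta\tau_k(V)\}$. Averaging over $x$ gives
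\[
 \tau_k(V)\le\eta\tau_k(V)+\beta\tau_k(V)\mu(U),
\]
so $\mu(U)\ge(1-\eta)/\beta=s$. Each $x\in U$ has two labels $y$ with $\tau_{k-1}(V^{x\to y})>\eta\tau_k(V)$, and both satisfy $\Psi(V^{x\to y})\ge(\eta/\beta)\Psi(V)$. Since $\beta/\eta>1$, the value of $\Psi$ stays above $1$ through all $n$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:causal}]
For the upper bound, apply Lemma~\ref{lem:contraction} to $(\tau_k)$ with $\beta<1/r$. The resulting $M$ does not depend on $T$, so Proposition~\ref{prop:reduction} bounds the upper limit by $1/((2\gamma-1)\beta\sigma)$. Let $\gamma\to1$ and $\beta\to1/r$, and recall that $\Reg\le T$.

For the lower bound with $r>0$, use Lemma~\ref{lem:adversary} with $n=T$. In each round, draw $x_t\sim\nu_U$ for the current set $U$. If $x_t\in U$, play a coin round with its two labels and update $V$. Otherwise play a filler round. Each round is a coin round with probability at least $\min\{1,s/\sigma\}$. Apply Lemma~\ref{lem:coins} and let $s\to r$ and $\zeta\to0$. If $r=0$, use only filler rounds.
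\end{proof}

\section{Lookahead Adversaries}\label{sec:look}

The rule above is not label-blind, and the shattering rate does not control $\Rl$. The right quantity is the following.

\begin{definition}[Tree-free sets and witnesses]
A measurable set $W\subseteq\X^k$ is \emph{tree-free for $V$} if no mistake tree of depth $k$ for $V$ has all its branches in $W$. We call $k$ the \emph{level} of $W$. A measurable set $A\subseteq\X$ is a \emph{witness} if, for every $k$, every subset of $A^k$ that is tree-free for $\F$ is $\mu^k$-null. The \emph{witness mass} is
\[
 w:=\sup\{\mu(A):A\text{ is a witness}\}.
\]
\end{definition}

At level $0$, only the empty set is tree-free for a nonempty class. Null sets are therefore witnesses, and $w$ is well defined. For an example, take thresholds on $[0,1]$ with Lebesgue measure. The two children of the root of a mistake tree lie on opposite sides of it, so $\{(x_1,x_2):x_1<x_2\}$ is tree-free. This set contains half the mass of every $A^2$, and hence $w=0$.

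\begin{theorem}[Lookahead adversaries]\label{thm:look}
For every $\X,\Y,\F,\mu$ and every $\sigma\in(0,1]$,
\[
 \Rl\ge\frac T2\min\Big\{1,\frac w\sigma\Big\}\quad\text{for all }T,
 \qquad\text{and}\qquad
 \limsup_{T\to\infty}\frac{\Rl}{T}\le\min\Big\{1,\frac w\sigma\Big\}.
\]
\end{theorem}

\begin{corollary}[Characterization]
The following are equivalent: $\Rl=o(T)$ for some $\sigma\in(0,1]$; $\Rl=o(T)$ for all $\sigma\in(0,1]$; every witness is $\mu$-null.
\end{corollary}

The main work is to construct a label-blind $(M,s)$-rule for each $s\in(w,1]$. Fix such an $s$ and put $\beta:=1/s$.

\subsection{Finitely many tree-free sets suffice}

\begin{lemma}[Compactness]\label{lem:compact}
There are $\theta>0$ and sets $W_1,\dots,W_n$ of levels $k_1,\dots,k_n\ge1$, all tree-free for $\F$, such that every measurable $H$ with $\mu(H)\ge s$ satisfies $\mu_H^{k_i}(W_i)>\theta$ for some $i$.
\end{lemma}

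\begin{proof}
The set $\mathcal K:=\{h\in L^2(\mu):0\le h\le1,\ \int h\,d\mu\ge s\}$ is bounded, closed and convex, hence weakly compact. For measurable $W\subseteq\X^k$ and $h\in\mathcal K$, define
\[
 \Lambda_W(h):=\int_W h(x_1)\cdots h(x_k)\,d\mu^k.
\]
If $W$ is a measurable box, then $\Lambda_W$ is a product of continuous linear functionals and is weakly continuous. A general $W$ can be approximated in measure by finite disjoint unions of boxes, and $|\Lambda_W-\Lambda_{W'}|\le\mu^k(W\triangle W')$ on $\mathcal K$. So every $\Lambda_W$ is weakly continuous on $\mathcal K$.

For $h\in\mathcal K$, the set $A=\{h>0\}$ has measure at least $s>w$, so it is not a witness. Thus some tree-free $W\subseteq A^k$ with $k\ge1$ has positive measure, and then $\Lambda_W(h)>0$. The open sets $\{\Lambda_W>0\}$ therefore cover $\mathcal K$. Take a finite subcover, indexed by $W_1,\dots,W_n$. The continuous function $\max_i\Lambda_{W_i}$ has a positive minimum on $\mathcal K$; let $\theta$ be half of it. Finally, $\mu_H^{k_i}(W_i)\ge\Lambda_{W_i}(\one_H)$.
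\end{proof}

\subsection{A label-blind potential and rule}

The rule maintains a list $\W$ of sets, initially $(W_1,\dots,W_n)$. Let $K:=\max_ik_i$, let $U_k$ be the union of the members of $\W$ of level $k$, and define
\[
 \Theta(\W):=\sum_{k=0}^K\beta^k\big(1-\mu^k(U_k)\big).
\]
Here $1-\mu^k(U_k)$ plays the role of a shattering probability: it is the chance that a random $k$-tuple has not yet been ruled out. For a member $W$ of level $k+1\geq1$, its \emph{gain} at $x$ is
\[
 G(W,x):=\beta^k\mu^k(W_x\setminus U_k).
\]
This is the amount by which $\Theta$ falls if $W_x$ is appended to $\W$. Algorithm~\ref{alg:blind} predicts only when a mistake would yield enough gain.

\begin{algorithm}[ht]
\caption{Label-blind rule}\label{alg:blind}
The state for the empty list is $V=\F$, $\W=(W_1,\dots,W_n)$. In state $(V,\W)$, on instance $x$:
\begin{enumerate}[itemsep=0.1em]
\item If $U_0\neq\varnothing$, output the default label.
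\item Otherwise, if no member of $\W$ has gain at least $\theta/|\W|$ at $x$, output $\bot$.
\item Otherwise, let $W$ be the first member with such a gain. If there is exactly one label $y$ for which $W_x$ is not tree-free for $V^{x\to y}$, output it. If not, output the default label.
\end{enumerate}
When $(x,y)$ is appended to the labeled list, set $V\gets V^{x\to y}$. If step 3 applied to $x$, also append $W_x$ to $\W$.
\end{algorithm}

Neither $\W$ nor the decision to abstain depends on any label. Both are determined by finitely many comparisons of measures of sections, which are measurable in the instances by Fubini's theorem. The rule is therefore label-blind.

\subsection{Mistakes exhaust the potential}

\begin{proposition}[Mistake bound]\label{prop:mistakes}
The mistake lists of Algorithm~\ref{alg:blind} have bounded length.
\end{proposition}

\begin{proof}
We show by induction along a mistake list that every member of $\W$ is tree-free for the current $V$. This holds initially. Suppose it holds before an entry $(x,y)$. Since $V\ne\varnothing$, we have $U_0=\varnothing$. The rule did not abstain at $x$, so step 3 applied, with some member $W$.

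There is at most one label $y'$ for which $W_x$ fails to be tree-free for $V^{x\to y'}$. Indeed, two such labels would give two mistake trees with all branches in $W_x$. Joining them under a root $x$ would give a mistake tree for $V$ with all branches in $W$. The rule outputs the exceptional label if there is one, and its output was not $y$. So $W_x$ is tree-free for $V^{x\to y}$. The older members remain tree-free because $V$ only shrinks, which completes the induction.

Each entry thus appends one set, and the $j$th entry lowers $\Theta$ by at least $\theta/(n+j-1)$. Since $0\le\Theta\le(1+\beta)^K$, a mistake list of length $m$ satisfies
\[
 \sum_{j=1}^m\frac{\theta}{n+j-1}\le(1+\beta)^K.
\]
The harmonic series diverges, so $m$ is bounded.
\end{proof}

\subsection{The abstention set is small}

\begin{proposition}[Abstention bound]\label{prop:abstain}
For every labeled list, the set $H$ on which Algorithm~\ref{alg:blind} abstains has $\mu(H)<s$.
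\end{proposition}

\begin{proof}
Suppose $\mu(H)\ge s$. Then $U_0=\varnothing$ and $\mu_H^k\le\beta^k\mu^k$. Put $u_k:=\mu_H^k(U_k)$, so that $u_0=0$. Let $N_k$ be the number of members of $\W$ of level $k$. For every $x$,
\[
 (U_{k+1})_x\subseteq U_k\cup\bigcup_{W\in\W\text{ of level }k+1}(W_x\setminus U_k).
\]
If $x\in H$, each set $W_x\setminus U_k$ has $\mu_H^k$-measure at most $G(W,x)<\theta/|\W|$. Integrating over $x\sim\mu_H$ gives
\[
 u_{k+1}\le u_k+\theta N_{k+1}/|\W|.
\]
Hence $u_k\le\theta$ for every $k$. But $W_i\subseteq U_{k_i}$ for each $i$, which contradicts Lemma~\ref{lem:compact}.
\end{proof}

\subsection{A witness forces linear regret}

\begin{proposition}[Lower bound]\label{prop:witness}
If $A$ is a witness, then $\Rl\ge\frac T2\min\{1,\mu(A)/\sigma\}$.
\end{proposition}

\begin{proof}
Fix a learner and $\zeta>0$. Let $\Phi$ be any measurable function on $\X^T$ with $\Phi\ge\sup_y\Reg$. For $x\in\X^T$ put $I(x):=\{t:x_t\in A\}$. We claim that
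\begin{equation}\label{eq:ae}
 \Phi(x)\ge|I(x)|/2-\zeta T\qquad\text{for $\mu^T$-almost every }x.
\end{equation}
Fix $I\subseteq[T]$ and points $x_t\notin A$ for $t\notin I$. Let $W\subseteq A^{|I|}$ be the set of ways to fill the coordinates in $I$, in increasing order, that violate the inequality in \eqref{eq:ae}.

Suppose some mistake tree for $\F$ has all its branches in $W$. Present the examples of a uniformly random root-to-leaf path in the rounds of $I$, and use filler labels in the other rounds. By Lemma~\ref{lem:coins}, one of the finitely many outcomes has regret at least $|I|/2-\zeta T$. This contradicts the definition of $W$. So $W$ is tree-free, and it is null because $A$ is a witness. Fubini's theorem now gives \eqref{eq:ae}.

Take every $\nu_t$ to be $\nu_A$, or $\mu$ if $A$ is null. Integrating \eqref{eq:ae} gives $\E[\Phi]\ge\frac T2\min\{1,\mu(A)/\sigma\}-\zeta T$. Take the infimum over $\Phi$ and let $\zeta\to0$.
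\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:look}]
Proposition~\ref{prop:witness} gives the lower bound. Since $\Reg\le T$, for the upper bound we may assume $w<1$. For each $s\in(w,1]$, Propositions~\ref{prop:mistakes} and~\ref{prop:abstain} give a label-blind $(M,s)$-rule with $M$ independent of $T$. Apply Proposition~\ref{prop:reduction} and let $s\to w$.
\end{proof}

\begin{remark}
We always have $r\le w$. Otherwise choose $w<s<s'<r$ and take an $(M,s)$-rule. The sets of measure at least $s'$ from Lemma~\ref{lem:adversary} always contain a point where the rule predicts. Choosing a label that contradicts it $M+1$ times produces a mistake list that is too long.
\end{remark}

\begin{remark}
Neither constant in Theorem~\ref{thm:look} can be improved. Let $\mu$ be Lebesgue measure on $[0,1]$, and let $\F$ consist of the functions that equal $0$ outside a finite subset of $[0,a]$. Then $w=a$. With two labels, guessing at random on $[0,a]$ and predicting $0$ elsewhere matches the lower bound. With infinitely many labels, the adversary matches the upper bound by drawing instances from $\nu_{[0,a]}$, labeling points of $[0,a]$ uniformly from a large finite set, and labeling the others $0$.
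\end{remark}

\section{Guarantees Uniform over the Base Measure}\label{sec:uniform}

We return to causal adversaries and study $\overline R_{T,\sigma}:=\sup_\mu\Rc$. The learner still knows $\mu$, but the bound may not depend on it. Two notions of shattering are relevant, and they differ in one quantifier.

\begin{definition}[In-order and any-order shattering]
A class shatters the empty tuple, in either sense, if it is nonempty. For $k\ge1$, let $x=(x_1,\dots,x_k)$, and let $x_{-i}$ be $x$ without its $i$th entry.
\begin{itemize}
\item $V$ shatters $x$ \emph{in order} if there are $y\ne y'$ such that $V^{x_1\to y}$ and $V^{x_1\to y'}$ both shatter $x_{-1}$ in order.
\item $V$ shatters $x$ \emph{in any order} if for every $i$ there are $y\ne y'$ such that $V^{x_i\to y}$ and $V^{x_i\to y'}$ both shatter $x_{-i}$ in any order.
\end{itemize}
Let $\dl$ and $\da$ be the suprema of the lengths of the tuples that $\F$ shatters in the first and second sense, respectively.
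\end{definition}

By induction, both properties are preserved when $V$ grows, and shattered tuples have distinct entries. Also $\da\le\dl$, and both equal the VC dimension for binary labels. The parameter $\dl$ is the level-constrained Littlestone dimension of \cite{HRSS}. Any-order shattering says that a deterministic learner can be forced to err on every point even if it chooses their order, as in self-directed learning \cite{DH}.

\begin{theorem}[Uniform learnability]\label{thm:uniform}
For all $T\ge1$ and $\sigma\in(0,1]$:
\begin{enumerate}[label=(\alph*)]
\item If $\dl<\infty$, put $M:=\dl\log(1+2T/\sigma)/\log(4/3)$. Then
\[
 \overline R_{T,\sigma}\le1+M+\sqrt{2TM\log(T+1)}.
\]
If the labeled sequence is always realizable, $M+1$ expected mistakes suffice.
\item If $\dl=\infty$, then $\overline R_{T,\sigma}\ge\frac14\sqrt{T\min\{T,\lfloor1/\sigma\rfloor\}}$.
\item If $\da=d<\infty$, then for a constant $C_d$ depending only on $d$,
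\[
 \overline R_{T,\sigma}\le C_d\big(\sigma^{-1}+\sqrt{\log(T+1)}\big)\,T^{1-1/(d+2)}.
\]
\item If $\da=\infty$, then $\overline R_{T,\sigma}\ge T/2$.
\end{enumerate}
\end{theorem}

\subsection{A potential for any-order shattering}

The contraction argument does not apply to any-order shattering. If two restrictions at $x$ shatter a tuple $z$, we have verified the definition for only one coordinate of $(x,z)$. The remedy is to draw all coordinates from the abstention set, so that each can play the role of $x$. The resulting union bound is absorbed by dividing the weights by $k!$.

\begin{lemma}[Additive progress]\label{lem:any}
If $\da=d<\infty$, then for every $\mu$ and $\beta\ge1$ there is an $(M,1/\beta)$-rule with $M=2(d+1)(\beta+d)^d$.
\end{lemma}

\begin{proof}
Let $\alpha_k(V)$ be the probability that $V$ shatters $k$ independent draws from $\mu$ in any order. Put
\[
 \Theta(V):=\sum_{k=0}^d\frac{\beta^k}{k!}\alpha_k(V),\qquad \theta:=\frac1{2(d+1)!}.
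\]
For nonempty $V=V_S$, call $y$ heavy at $x$ if $\Theta(V^{x\to y})>\Theta(V)-\theta$. For empty $V$, no label is heavy. Predict and abstain as in Lemma~\ref{lem:contraction}. Each mistake lowers $\Theta$ by at least $\theta$. Since $d!/k!\le\binom dk d^{d-k}$, a mistake list has length at most $\Theta(\F)/\theta\le2(d+1)(\beta+d)^d$.

Suppose the abstention set $H$ has $\mu(H)>1/\beta$. For each $x\in H$ fix two heavy labels, and let $V_x$ and $V_x'$ be the corresponding restrictions of $V$. The losses $\delta_k(x):=2\alpha_k(V)-\alpha_k(V_x)-\alpha_k(V_x')$ satisfy
\begin{equation}\label{eq:loss}
 \sum_{k=0}^d\frac{\beta^k}{k!}\delta_k(x)<2\theta .
\end{equation}
Let $u_k$ be the probability under $\mu_H^k$ that a tuple is not shattered by $V$ in any order. Then $u_0=0$ and $u_{d+1}=1$.

If $z\in H^{k+1}$ is not shattered by $V$, then for some $i$, one of $V_{z_i}$ and $V'_{z_i}$ fails to shatter $z_{-i}$. Either $V$ also fails to shatter $z_{-i}$, or this tuple is lost in passing from $V$ to one of the two restrictions. Given $z_i$, the second event has $\mu^k$-measure at most $\delta_k(z_i)$, hence $\mu_H^k$-measure at most $\beta^k\delta_k(z_i)$. A union bound over $i$ gives
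\[
 u_{k+1}\le(k+1)\big(u_k+\beta^k\,\E_{x\sim\mu_H}[\delta_k(x)]\big).
\]
Divide by $(k+1)!$ and sum over $0\le k\le d$. The sum telescopes, and \eqref{eq:loss} yields $1/(d+1)!<2\theta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
(a) For $Z\sim\mu^k$, let $a_k(V)$ be the probability that $V$ shatters $Z$ in order, and let $b_k(V,x)$ be the probability that it shatters $(x,Z)$ in order. If one restriction at $x$ shatters $Z$, so does $V$. If two do, then $V$ shatters $(x,Z)$. So $(a_k)$ is a profile, and its potential is at most $(1+\beta)^{\dl}$. Lemma~\ref{lem:contraction} with $\gamma=3/4$ and $\beta=2T/\sigma$ gives an $(M,\sigma/T)$-rule, and Proposition~\ref{prop:reduction} gives the regret bound. On realizable sequences, run the rule on the list of its own mistakes and guess whenever it abstains. It abstains at most once in expectation.

(b) We use the block construction of \cite{BPS}. Let $n:=\min\{T,\lfloor1/\sigma\rfloor\}$, and let $\mu$ be uniform on a tuple $(z_1,\dots,z_n)$ shattered in order. The point mass at each $z_i$ is $\sigma$-smooth. Split the rounds into $n$ blocks of length at least $T/(2n)$. In block $i$, repeat $z_i$, choose between its two current labels by independent fair coins, and afterwards restrict to the more frequent label. In a block of length $m$, the learner is correct at most $m/2$ times in expectation. By Khinchine's inequality, the more frequent label occurs at least $m/2+\sqrt{m/8}$ times in expectation. A single hypothesis realizes all $n$ chosen labels, so the expected regret is at least $\sqrt{nT}/4$.

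(c) Apply Lemma~\ref{lem:any} with $\beta=T^{1/(d+2)}$, and then Proposition~\ref{prop:reduction}.

(d) Let $\mu$ be uniform on an $n$-tuple shattered in any order, and draw the instances from $\mu$. The adversary maintains a version space that shatters the unseen points in any order. At a new point it tosses a fair coin between two labels that preserve this property. At an old point it repeats the label. The sequence is realizable, so the expected regret is at least half the expected number of distinct instances. This tends to $T/2$ as $n\to\infty$.
\end{proof}

\subsection{The conditions are distinct}

The DS dimension is at most $\da$. Recall that it is the largest length of a tuple on which the restriction of $\F$ contains a \emph{pseudo-cube}: a finite nonempty set of vectors in which, for each coordinate, every vector has a neighbor differing there alone. Each coordinate of a pseudo-cube takes at least two values, and fixing it to either leaves a pseudo-cube on the other coordinates. The inequality follows by induction. Thus finite $\da$ implies PAC learnability \cite{BCDMY}. The next proposition, proved in Appendix~\ref{app:examples}, separates the conditions.

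\begin{proposition}[Separations]\label{prop:examples}
There are countable classes with countable label sets such that, respectively:
\begin{enumerate}[label=(\alph*)]
\item $\dl\le2$, so that $r=0$ for every $\mu$, but $w=1$ for Lebesgue measure on $[0,1]$;
\item $\da=1$ and $\dl=\infty$;
\item the class is PAC learnable and $\da=\infty$.
\end{enumerate}
\end{proposition}

\section{Conclusion}

Smoothed online classification is learnable exactly when the witness mass vanishes, or, for causal adversaries, when the shattering rate does. These quantities determine the asymptotic regret per round within a factor of two. We leave three questions open.

\paragraph{Rates under lookahead.}
The sublinear term in Theorem~\ref{thm:look} comes from compactness and is not explicit. Which quantity determines the rate when $w=0$?

\paragraph{The exponent for finite any-order dimension.}
We do not know whether the exponent in Theorem~\ref{thm:uniform}(c) must depend on $\da$, or whether the regret is always close to $\sqrt{T/\sigma}$ or smaller.

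\paragraph{Unknown base measure.}
All our rules evaluate probabilities under $\mu$. For binary labels, knowledge of $\mu$ is not needed \cite{Bla}. Is the same true for classes of finite $\da$, or of finite $\dl$?

\appendix

\section{Proofs of the Two Reductions}\label{app:reductions}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Introduce an expert for each $J\subseteq[T]$ with $|J|\le M$. There are $N\le(T+1)^M$ of them. In round $t$, expert $J$ evaluates $g_S(x_t)$ for the list $S=(x_j,y_j)_{j\in J,\,j<t}$, and replaces $\bot$ by the default label. Let $A_J$ be the number of rounds in which it obtains $\bot$. The learner runs exponential weights. On every sequence, its expected number of mistakes exceeds that of the best expert by at most $\sqrt{(T/2)\log N}$ \cite[Theorem 2.2]{CL}.

Fix a sequence and $f\in\F$. Build $J$ in time order, including $t$ whenever $f(x_t)=y_t$ and the rule, run on the examples included so far, outputs neither $y_t$ nor $\bot$. The included examples form a mistake list, so $|J|\le M$. Expert $J$ errs only when $f$ errs, when $t\in J$, or when the rule abstains. Therefore
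\begin{equation}\label{eq:pathwise}
 \Reg\le M+\max_JA_J+\sqrt{(T/2)\log N}.
\end{equation}

Against a causal adversary, the abstention set of a fixed expert in round $t$ is determined by the past. It contains $x_t$ with conditional probability at most $\varepsilon/\sigma$. Hoeffding's lemma, applied conditionally in each round, gives $\E[e^{\lambda(A_J-\varepsilon T/\sigma)}]\le e^{\lambda^2T/8}$ for $\lambda>0$. Summing over $J$, applying Jensen's inequality and optimizing $\lambda$ yields
\[
 \E\big[\max_JA_J\big]\le\varepsilon T/\sigma+\sqrt{(T/2)\log N}.
\]
Together with \eqref{eq:pathwise}, this proves the first claim.

For a label-blind rule, the right side of \eqref{eq:pathwise} is a measurable function of the instances alone, so it also bounds $\sup_y\Reg$. Each abstention set is determined by the earlier instances, and the same estimate applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coins}]
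Let $\pi$ be uniform on $\Y$ if $\Y$ is finite, and uniform on $\lceil1/\zeta\rceil$ labels otherwise. With $q:=\max_y\pi(y)$, every $y\in\Y$ has $\pi(y)\ge q-\zeta$. The learner is correct with conditional probability at most $1/2$ in a coin round and at most $q$ in a filler round.

Now condition on all the adversary's choices except the filler labels, and fix $f\in\F$ consistent with the coin rounds. The filler labels remain independent with law $\pi$. So $f$ is correct in every coin round, and with probability at least $q-\zeta$ in each filler round. Subtracting the two expected totals proves the lemma.
\end{proof}

\section{The Separating Classes}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(a) Let $\mathbf t$ range over the finite complete binary trees whose internal nodes carry pairwise disjoint intervals with rational endpoints. For each leaf $v$, define $f_{\mathbf t,v}(x):=(\mathbf t,b)$ on $[0,1]$. Here $b=1$ if $x$ lies in the interval of a node at which the path to $v$ turns right, and $b=0$ otherwise.

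For fixed $\mathbf t$, the bits $b$ form a class of VC dimension at most one. Indeed, if two points can both receive the bit $1$, their nodes lie on a common path. Then the bit $1$ at the deeper point forces the bit $1$ at the other. Since any one label determines $\mathbf t$, we get $\dl\le2$. Theorems~\ref{thm:uniform}(a) and~\ref{thm:causal} then give $r=0$.

Now let $W\subseteq[0,1]^k$ have positive Lebesgue measure. Place points on the internal nodes of a tree of depth $k$, from the root down, so that the section of $W$ along each partial branch has positive measure. By Fubini's theorem, the admissible points at each node form a set of positive measure, so all points can be chosen distinct. At the last level, the condition says that the branch lies in $W$. Enclose the points in disjoint rational intervals to obtain $\mathbf t$, and label left and right edges by $(\mathbf t,0)$ and $(\mathbf t,1)$. The path to $v$ is consistent with $f_{\mathbf t,v}$, so this is a mistake tree. Hence $[0,1]$ is a witness.

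(b) Let $\X=\{1,2,\dots\}$. For each binary sequence $\omega$ with finitely many ones, let $f_\omega(n):=(\omega_1,\dots,\omega_n)$. The tuple $(1,\dots,k)$ is shattered in order for every $k$. In any pair of points, the label of the larger determines that of the smaller, so $\da=1$.

(c) This class is a variant of the counterexample of \cite{RST} in which a label reveals only the past. Let $\X=\{1,2,\dots\}$. For each finite list $u=((x_1,b_1),\dots,(x_m,b_m))$ of distinct points $x_i$ with bits $b_i$, let $f_u(x_i)$ be the prefix of $u$ of length $i$, and let $f_u=\star$ elsewhere.

Put $V(u):=\{f_{u'}:u'\text{ extends }u\}$. If $x$ does not occur in $u$ and $u'$ is $u$ followed by $(x,b)$, then $V(u)^{x\to u'}=V(u')$. By induction, $V(u)$ shatters in any order every tuple of distinct points that do not occur in $u$. So $\da=\infty$.

Given a realizable sample, keep one example whose label $u$ is a longest list, taking $u$ to be empty if all labels are $\star$. Then $f_u$ is consistent with the whole sample. This is a sample compression scheme of size one, which implies PAC learnability \cite{DMY}.
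\end{proof}

\end{document}
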